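# The Width of Optimal Junction Trees and Factor Trees in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact computation in a Bayesian network can be planned to minimize its width (the number of variables in its largest table) or its cost (the total size of its tables). We determine how far apart these goals are. If the least possible width is $k$, then every junction tree of minimum cost has width at most $(3/2+o(1))k$, whatever the size of the network. Some factor tree of that width costs at most $O(k)$ times the optimal factoring. The constant $3/2$ is best possible in both statements: on some networks, every tree of width $(3/2-\varepsilon)k$ exceeds the minimum cost by a factor exponential in $k$.

## 1 Overview

Exact inference begins by choosing the order in which tables are combined and variables are summed out. The secondary problem of non-serial dynamic programming [BB72] judges this choice by its width, whose minimum $k$ is the treewidth plus one. The Optimal Factoring Problem (OFP) [LD94] judges it by the total number of table entries when every variable has $b$ states. The total state space of a junction tree is the corresponding criterion for the tree of cliques approach.

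Bloemeke and Valtorta [BV98] proved that OFP is NP-hard by setting $b$ equal to the number $n$ of tables. At that base one wide table outweighs all narrower ones together, so a cheapest factoring is also a narrowest one. We ask what remains of this when $b$ keeps its true value, such as 2. *How wide must a computation be in order to be cheap?* Their counting argument gives the bound $k+\log_b n$, which grows with the network. We show that the answer is $(3/2+o(1))k$.

The two criteria are known to disagree [BB06] [OV10]. Minimum-cost decompositions are studied in [BF05], and trade-offs between width and fill-in in [DS19], but we know of no earlier bound on the width of a cheapest tree that is independent of $n$. The closest tools come from algorithms for width. The splitting method of [Kor21] [FK22] needs a bag of size about $2k$ or more. The method of [KL23] works down to $k$, but may create arbitrarily many large bags. We borrow from both. The new step is to pay for almost all of those bags with bags of the original tree.

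Section 2 gives the definitions, section 3 proves the lower bound, and section 4 states the upper bounds. Sections 5 to 8 treat junction trees, and sections 9 and 10 treat factor trees.

## 2 Factor Trees and Junction Trees

An instance consists of $n\ge2$ tables over a set $V$ of variables, a target $T\subseteq V$, and an integer base $b\ge2$. A variable outside $T$ that occurs in only one table can be summed out with no multiplications, and we assume this has been done. The graph $G$ on $V$ makes $T$ and the domain of each table into cliques.

**Definition 1 (Junction Tree)** *A junction tree of a graph is a tree whose nodes $t$ carry bags $\beta_t$ of vertices, such that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The intersection of two adjacent bags is a separator. The width is $\max_t|\beta_t|$ and the cost is $\mu=\sum_t b^{|\beta_t|}$.*

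**Definition 2 (Factor Tree)** *A factor tree is a rooted binary tree whose leaves are the tables. The domain of a node consists of the variables that occur below it and also occur elsewhere or in $T$. The bag of an internal node is the union of the domains of its children.*

The internal nodes of a factor tree form a junction tree of $G$. This defines its width and cost, and the cost is the objective of OFP. Conversely, a junction tree yields a factor tree of no greater width (section 10). Both kinds of tree therefore have the same minimum width $k$, which we assume is at least 2. A tree is *optimal* if it has minimum cost among trees of its kind. All implied constants are absolute.

## 3 The Cost of Narrow Trees

Take $c\ge1$, $k\ge2c+2$ and a large $\ell$. Consider a network with a set $U$ of $k-c-1$ root variables and a chain $z_1,\dots,z_\ell$, in which each variable has its $c$ predecessors as parents (or as many as exist). Call $Z_i=\{z_{i+1},\dots,z_{i+c}\}$ a window. Give $z_c$ the additional parents $U$. Add an observed variable with parents $U\cup Z_{\ell-c}$, which contributes a table on that set, and let $T=\emptyset$.

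Combining the tables in topological order carries $U$ along the whole chain and has width $k$. Alternatively, we can first combine the tables of $z_{c+1},\dots,z_\ell$ in order, carrying only $Z_0$, and then add the other $k$ tables. This costs at most

$$\ell\, b^{2c+1}+k\,b^{k+c-1}. \qquad (1)$$

**Theorem 1 (Lower Bound)** *This network has minimum width $k$. Every junction tree or factor tree of width less than $k+c-1$ costs at least $(\ell-c)b^k$.*

Follow the path in such a tree from a bag containing $U\cup Z_0$ to a bag containing $U\cup Z_{\ell-c}$. All bags on it contain $U$. Each separator on it contains a window, since otherwise the chain variables outside the separator would connect $Z_0$ to $Z_{\ell-c}$.

By the bound on the width, no bag on the path contains two disjoint windows. A bag containing $Z_i$ and $Z_{i+d}$ therefore has at least $k-1+d$ variables and costs at least $d\,b^k$. The displacements $d$ along the path sum to at least $\ell-c$, which gives the cost bound. Some displacement is positive, so width below $k$ is impossible. □

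As $\ell$ grows, the ratio of this cost to (1) tends to $b^{k-2c-1}$. For $k\ge4$ and $c=\lfloor k/2\rfloor-1$, every optimal tree of either kind thus has width at least $\lfloor3k/2\rfloor-2$. Taking $c$ smaller shows that insisting on width $(3/2-\varepsilon)k$, for $0<\varepsilon\le1/2$, can multiply the cost by $b^{2\varepsilon k-O(1)}$.

## 4 The Width of Optimal Trees

**Theorem 2 (Junction Trees)** *Every optimal junction tree has width at most*

$$\tfrac32k+O\big(k^{2/3}\log^{1/3}k\big).$$

**Theorem 3 (Factor Trees)**

*(a) Every optimal factor tree has width at most $2k+3$ if $b\ge3$, and at most $3k+6$ if $b=2$.*

*(b) Some factor tree obeys the width bound of Theorem 2 and costs at most $O(k)$ times the optimal factor tree.*

To prove Theorem 2 we replace the largest bag of an optimal tree by a skeleton of smaller bags. The skeleton may be too long to pay for. However, its long paths must resemble the chain of section 3 with $c>k/2$. In that range it is cheaper to carry the idle variables along the chain than to carry one of its ends, and this lets us charge almost all of each path to the old tree.

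## 5 Partial Trees

For $P\subseteq V$, let $N(P)$ be the set of vertices outside $P$ with a neighbor in $P$, and let $N[P]=P\cup N(P)$. A set *separates* $P$ from $Q$ if it meets every path between them, including one-vertex paths. We use three standard facts:

$$|N(P\cap Q)|+|N(P\cup Q)|\le|N(P)|+|N(Q)|, \qquad (2)$$

$$N(P\setminus N[Q])\subseteq(N(P)\setminus Q)\cup(P\cap N(Q)), \qquad (3)$$

$$|N(P\setminus N[Q])|+|N(Q\setminus N[P])|\le|N(P)|+|N(Q)|. \qquad (4)$$

The first two are checked vertex by vertex, and (4) follows from (3) and its mirror image.

Through section 8, fix an optimal junction tree $\mathcal J$ of width $w$, rooted at a node $r$ whose bag $W$ has size $w$. Let $S_t$ be the separator between $t$ and its parent, with $S_r=\emptyset$. Put $E_t=\beta_t\setminus S_t$, and let $K_t$ be the union of the sets $E_u$ over the subtree at $t$. The sets $E_t$ partition $V$, we have $N(K_t)\subseteq S_t$, and $K_t\cap W=\emptyset$ for $t\ne r$.

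Put $\delta=\lfloor(w-3k/2)/5\rfloor$ and $h=\lceil(k+7\delta)/2\rceil$. We may assume $\delta\ge1$. Then

$$2h\ge k+7\delta,\qquad k+h\le w-\delta. \qquad (5)$$

**Definition 3 (Partial Tree)** *A partial tree on $X\subseteq V$ is a junction tree of $G[X]$ in which the neighborhood of each component of $G-X$ lies in a bag.*

Equivalently, it is a junction tree of the *torso* of $X$, in which two vertices are adjacent when some path joins them with no inner vertex in $X$. The next lemma is the pulling lemma of [KL23], which descends from [BD02].

**Lemma 1 (Pulling)** *Take a partial tree on $X\supseteq W$ and a subset $Q$ of a bag. Let $S$ be a smallest set separating $Q$ from $W$, and let $F$ be the set reachable from $Q\setminus S$ in $G-S$. There is a partial map $f$ that fixes $V\setminus F$, sends part of $F$ into $S$, and has $f(Q)=S$, such that the images of the bags form a partial tree on $X'=(X\setminus F)\cup S\supseteq W$. Its separators are the images of the old separators.*

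By Menger's theorem there are $|S|$ disjoint paths from $Q$ to $W$, each meeting $Q$ only at its start and $S$ exactly once. Let $P_y$ be the initial part ending at $y\in S$. It lies in $F\cup\{y\}$. Map $P_y$ to $y$, and leave $f$ undefined on the rest of $F$.

The set $P_y\cap X$ is nonempty and connected in the torso. So the bags meeting it form a subtree, and it meets every separator inside that subtree.

Now take a path between $u,v\in X'$ with no inner vertex in $X'$. If it meets $F$, then $u,v\in S=f(Q)$. Otherwise its inner vertices avoid $X$. Prolong each end $y\notin X$ backwards along $P_y$ to the nearest vertex of $X$. The new ends share an old bag, so $u$ and $v$ share its image. □

Call a set $C\subseteq V\setminus W$ *safe* if $|N(C\cap K_t)|\le|S_t|$ whenever $C$ meets $E_t$. Each component of a safe set is safe.

**Definition 4 (Plan)** *A plan of size $m$ consists of a partial tree on some $X\supseteq W$ of width at most $w-\delta$, a set $Z$ of special vertices, and a partition of the nodes into directed paths, called runs, such that:*

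1. *If a bag $\gamma$ is followed by $\gamma'$ in a run, then some node $t\ne r$ of $\mathcal J$ has $|\gamma\cap\gamma'|\le|S_t|$ and $\gamma\setminus\gamma'\subseteq E_t\cup Z$. We say that $\gamma$ drops the vertices of $\gamma\setminus\gamma'$.*
2. *No vertex outside $Z$ occurs in two runs.*
3. *There are at most $m$ runs, $m$ special vertices, and $m$ unsafe components of $G-X$.*

**Lemma 2 (Completion)** *If a plan of size $m$ exists, then $b^\delta\le3m^2w$.*

We first make all components safe. Keep a list of disjoint sets covering the unsafe components, each a union of components with its neighborhood inside a bag. Initially it lists the unsafe components themselves.

Remove a set $C$ from the list, pull with $Q=N(C)$, and declare $S$ special. This adds at most $|W|=w$ special vertices and preserves conditions 1 and 2. The paths in Lemma 1 avoid $C$, so $F^+=F\cup C$ is disjoint from $S$, and $N(F^+)\subseteq S$. If $C\subseteq P\subseteq V\setminus W$, then $N(P)$ separates $Q$ from $W$. Hence $N(F^+)=S$ and

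$$|N(P)|\ge|N(F^+)|\quad\text{whenever }C\subseteq P\subseteq V\setminus W. \qquad (6)$$

The complement of $X'$ consists of $F^+$ and the sets $C'\setminus N[F^+]$, where $C'$ ranges over the other old components. No edge joins two of these sets. There are three things to check.

- The set $F^+$ is safe, by (2) applied to $F^+$ and $K_t$, together with (6).
- If $C'$ was safe, so is $C'\setminus N[F^+]$. Apply (4) to $C'\cap K_t$ and $F^+$, and use (6) for $F^+\setminus N[C'\cap K_t]$, which contains $C$.
- Any other listed set $C'$ can be replaced by $C'\setminus N[F^+]$. By (3) its neighborhood lies in $f(N(C'))$, because a path $P_y$ ending in $C'$ passes through $N(C')$.

After at most $m$ pulls all components are safe and $|Z|\le m+mw$.

Next, as in [KL23], we attach a restricted copy of $\mathcal J$ for each component $C$. Keep the nodes $t$ for which $C$ meets $E_t$, join each to its nearest kept ancestor, and give it the bag $(C\cap E_t)\cup N(C\cap K_t)$. Since $C$ is connected there is a single top node, and its bag contains $N(C)$. For any other kept $t$, the set $N(C\cap K_t)$ lies in the parent's bag. Every edge meeting $C$ is covered. So this is a junction tree of $G[N[C]]$, and we attach its top to a bag containing $N(C)$.

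We now have a junction tree of $G$. Contract into its successor each non-final bag of a run that drops nothing. A vertex is dropped at most once per run, so at most $m(1+|Z|)\le3m^2w$ bags end a run or drop a special vertex. Each costs at most $b^{w-\delta}$.

Every other bag has size at most $|S_t|+|E'|$ for some $t\ne r$ and some nonempty $E'\subseteq E_t$, namely its dropped set or $C\cap E_t$. These sets $E'$ are pairwise disjoint. Since $b^e+b^{e'}\le b^{e+e'}$ for $e,e'\ge1$, the bags charged to $t$ cost at most $b^{|\beta_t|}$ together. Optimality gives

$$\mu(\mathcal J)\le\mu(\mathcal J)-b^w+3m^2w\,b^{w-\delta}. \qquad\square$$

## 6 The Skeleton

Consider the partial trees on sets $X\supseteq W$ that have width at most $k+h$ and separators of size at most $k$. A junction tree of width $k$ is one of them. The *skeleton* is one with the fewest nodes.

For each vertex of $W$, mark one node containing it. An unmarked leaf could be deleted, so there are at most $w$ leaves. Mark also the nodes of degree at least three. At most $2w$ nodes are now marked, and the others form at most $2w$ paths. A *segment* is a subpath of one of these paths.

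Assign each component of $G-X$ to a node whose bag contains its neighborhood. For a segment $I$, let $V_I$ be the union of its bags and assigned components, and let $L_I,R_I$ be the separators on the two edges leaving it. Vertices of $V_I\setminus(L_I\cup R_I)$ are not in $W$ and have no neighbors outside $V_I$.

A *replacement* for $I$ is a partial tree of the graph $G[V_I]$ that is a path, with $L_I$ in its first bag and $R_I$ in its last. Substituting replacements for disjoint segments again gives a partial tree of $G$ containing $W$.

**Lemma 3 (Thick Component)** *Let $I$ be a segment with more than $2k$ nodes. Exactly one component $D_I$ of $G[V_I]-(L_I\cap R_I)$ has more than $h$ vertices in each of $L_I$ and $R_I$. For every $\Sigma\subseteq L_I\cap R_I$, any set separating $D_I$ from $W$ in $G-\Sigma$ has more than $2h$ vertices.*

There is at most one such component, because $2h>k$. Write $L,R$ for $L_I,R_I$. List the components $C_1,C_2,\dots$ that meet $L\cup R$, starting with those for which $|C_i\cap R|\le|C_i\cap L|$. Put $M_0=L$ and $M_i=(M_{i-1}\setminus C_i)\cup(C_i\cap R)$. The sizes of these sets first fall and then rise, and the last set is $R$, so all are at most $k$.

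The bags $M_{i-1}\cup M_i$ form a replacement with at most $2k$ nodes and separators $M_i$. (If $L=R$, use the single bag $L$.) The $i$th bag has size at most $k+\min(|C_i\cap L|,|C_i\cap R|)$. If $D_I$ did not exist, this would contradict the minimality of the skeleton.

So $D_I=C_i$ for some $i$, and only the $i$th bag can exceed $k+h$. This bag contains $Q=\Sigma\cup(D_I\cap(L\cup R))$ and fewer than $k-h-|\Sigma|$ other vertices. If the second claim failed, $2h+|\Sigma|$ vertices would separate $Q$ from $W$. Pulling $Q$ would shrink the bag to size at most $k+h$ and enlarge no bag or separator, again contradicting minimality. □

## 7 Sweeps

**Definition 5 (Sweep, Cell)** *A sweep of a segment $I$ is a replacement of width at most $w-\delta$, divided into at most two runs, with at most $2w$ special vertices including $L_I\cup R_I$. It must satisfy conditions 1 and 2 of a plan, and also:*

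*(∗) If a non-special vertex $v\in E_t$ occurs in its bags, then no component left outside the bags is both adjacent to $v$ and meets $\beta_t$.*

*A segment that has a sweep is a cell.*

A single node is a cell, since we may declare its whole bag special. Put

$$a=2w+1,\qquad q=\lceil8w/\delta\rceil+1,\qquad g=a^{2q+1},\qquad d=\lceil k/\delta\rceil.$$

**Lemma 4 (Merging Cells)** *Among any $(2k+1)g^d$ consecutive cells, some two or more consecutive ones together form a cell.*

**Step 1: a uniform segment.** For a segment $I$ with more than $2k$ nodes, let $\phi(I)\in[0,k]$ be the least size of a set separating $L_I$ from $R_I$ in $G[V_I]-D_I$. Divide the given cells into $g$ blocks with equally many cells, and repeat inside each block to depth $d$. The value of $\phi$ cannot rise by more than $\delta$ at each of $d$ successive levels. So some segment $I$ in this hierarchy has all its blocks $I_1,\dots,I_g$ satisfying $\phi(I_j)\le\phi(I)+\delta$.

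Write $D=D_I$ and $\Sigma=L_I\cap R_I$, and write $V_j,L_j,R_j,D_j$ for the sets of block $j$. Then $\Sigma\subseteq L_j\cap R_j$ for every $j$.

Both $D_j$ and $D_{j+1}$ contain more than $k/2$ vertices of $R_j$, so they meet. The union of the $D_j$ is thus connected. It avoids $\Sigma$ and meets $D$ in $L_I$, so it lies in $D$. A vertex lies in at most two of the $D_j$, because it belongs to $L_j\cap R_j$ in all of its blocks except possibly the first and last.

Take a separating set attaining $\phi(I_j)$. Its part outside $D$ separates $L_I$ from $R_I$ in $G[V_I]-D$, and so has at least $\phi(I)$ vertices. Its part $Y_j$ inside $D$ therefore satisfies

$$|Y_j|\le\delta,\quad\text{and }Y_j\text{ separates }L_j\text{ from }R_j\text{ in }G[(V_j\cap D)\setminus D_j]. \qquad (7)$$

**Step 2: a path in $\mathcal J$.** Let $\nu(t)$ count the indices $j$ with $D_j\subseteq K_t$. At most $2w$ of the $D_j$ meet $\beta_t$. The remaining indices form at most $a$ intervals. The union of the $D_j$ over such an interval is connected, so it either avoids $K_t$ or lies in $K_{t'}$ for a single child $t'$. Thus, if $\nu(t)\ge a$, some child $t'$ has $\nu(t')+1\ge(\nu(t)+1)/a$.

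Descend through such children from $r$, where $\nu(r)=g$. We meet non-root nodes $t_q,\dots,t_0$ with $a^{2i}\le\nu(t_i)<a^{2i+1}$. In particular $K_{t_0}$ contains some $D_j$, so Lemma 3 gives:

$$\text{any set separating }K_{t_0}\text{ from }W\text{ in }G-\Sigma\text{ has more than }2h\text{ vertices.} \qquad (8)$$

For $1\le i\le q$, call $K_{t_i}\setminus(K_{t_{i-1}}\cup S_{t_{i-1}})$ a layer. Each layer contains some $D_j$, since $\nu(t_i)-\nu(t_{i-1})>2w$. List in order the indices $j$ for which $D_j$ lies in a layer. At least $q-1$ consecutive pairs $j<j'$ in the list belong to different layers. Each such pair defines a segment $H=I_j\cup\dots\cup I_{j'}$.

A block lies in at most two of these segments. A vertex of $V_H\setminus(L_H\cap R_H)$ has its first or last block in $H$, which happens for at most four of them. We can therefore fix $H$ so that this set contains at most $8w/(q-1)\le\delta$ vertices of $S_{t_0}\cup S_{t_q}$. We will show that $H$ is a cell.

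Write $L,R$ for $L_H,R_H$. Let $t_0=s_0,s_1,\dots,s_\ell=t_q$ be the upward path in $\mathcal J$. Exchanging left and right if necessary, some node $u$ on it has

$$D_j\subseteq K_u,\qquad D_{j'}\cap(K_u\cup S_u)=\emptyset. \qquad (9)$$

**Step 3: the part to be swept.** Put

$$Y=Y_j\cup Y_{j'}\cup\big((S_{t_0}\cup S_{t_q})\cap V_H\cap D\big).$$

By (7) we have $D\cap L\cap R\subseteq Y_j$, so $|Y|\le3\delta$. Let $A$ be the union of the components of $G[(V_H\cap D)\setminus Y]$ that meet $D_j\cup D_{j'}$. Put $A_L=A\cap L$ and $A_R=A\cap R$. Then

$$A\subseteq K_{t_q}\setminus(K_{t_0}\cup S_{t_0}),\qquad N(A)\cap V_H\subseteq\Sigma\cup Y, \qquad (10)$$

$$A_L\subseteq D_j,\qquad A_R\subseteq D_{j'}. \qquad (11)$$

Here (10) follows from the choice of $Y$. For (11), follow a path in $(V_H\cap D)\setminus Y$ starting in $L\setminus D_j$. It cannot leave $V_j$ or enter $D_j$ without first visiting $R_j$, and (7) forbids that. So it stays in $V_j\setminus(D_j\cup R_j)$ and never meets $D_j\cup D_{j'}$. The argument for $R$ is symmetric.

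Let $U$ be the smaller of $L\setminus A$ and $R\setminus A$. These are the idle variables that we carry along. We have $\Sigma\subseteq U$, $|U|+|A_L|\le k$ and $|U|+|A_R|\le k$.

**Step 4: the replacement.** Let $B$ be $\beta_{s_i}$ or $S_{s_i}$, where $1\le i\le\ell$. Its lower side $B^-$ is $K_{s_{i-1}}$ in the first case and $K_{s_i}$ in the second. Its upper side is $B^+=V\setminus(K_{s_i}\cup S_{s_i})$. The sets $B^-,B,B^+$ are disjoint, and $B$ contains $N(B^-)$ and $N(B^+)$. Define

$$\Gamma(B)=(A\cap B)\cup(A_L\setminus B^-)\cup(A_R\setminus B^+)\cup U\cup Y.$$

The bags $\Gamma_i=\Gamma(\beta_{s_i})$, for $i=1,\dots,\ell$, form the first run. The second run is a single bag $\Gamma^*$. If $U=L\setminus A$, it is $U\cup R\cup Y$, placed last. Otherwise it is $L\cup U\cup Y$, placed first. Since $U$ has at most $k-h+3\delta$ vertices, (5) gives $|\Gamma^*|\le2k-h+6\delta\le w-\delta$.

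A vertex of $A_L$ occurs in an initial interval of the $\Gamma_i$, and a vertex of $A_R$ in a final interval. Any other vertex of $A$ occurs in $\Gamma_i$ exactly when it occurs in $\beta_{s_i}$. Hence $\Gamma_i\cap\Gamma_{i+1}=\Gamma(S_{s_i})$, and $\Gamma_i$ drops only vertices of $E_{s_i}\cup A_L$.

To see that these bags form a replacement, enlarge $\Gamma_i$ by $A\cap(K_{s_i}\setminus K_{s_{i-1}})$ and enlarge $\Gamma^*$ by $V_H\setminus A$. By (10) the enlarged bags cover all vertices and edges of $G[V_H]$. Each added vertex occurs in just one of them, so each omitted component has its neighborhood in one original bag. The first bag contains $L$ and the last contains $R$.

Declare $L\cup R\cup Y$ special. This set has at most $2k+3\delta\le2w$ vertices and contains $\Gamma^*$, so condition 2 holds. A non-special vertex in the bags lies in $A\cap E_{s_i}$ for some $i$. A component adjacent to it lies in $A$ by (10), whereas $A\cap\beta_{s_i}\subseteq\Gamma_i$. This proves (∗).

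**Step 5: the sizes.** Both the width bound and condition 1 will follow from

$$|\Gamma(B)|\le|B|-\delta.$$

By (9) and (11), either $A_R\subseteq B^+$ or $A_L\subseteq B^-$. Suppose the former, and put $A'=A_L\cap(B^-\cup B)$. We claim that $(B\setminus A)\cup A'\cup Y$ separates $K_{t_0}$ from $W$ in $G-\Sigma$.

Follow a path from $K_{t_0}$ to $W$ up to its first vertex in $B$. If that vertex is not in $A$, we are done. Otherwise let $z$ be the first vertex of the path in $A$. By (10), its predecessor exists and lies either in $Y$ or outside $V_H$. In the second case $z\in A_L\cup A_R$, and then $z\in A'$ because $z\in B^-\cup B$. This proves the claim.

Now (8) gives $2h<|B\setminus A|+|A'|+3\delta$. Also $\Gamma(B)\subseteq(A\cap B)\cup(A_L\setminus A')\cup U\cup Y$. Hence, by (5),

$$|\Gamma(B)|\le|A\cap B|+k-|A'|+3\delta<|B|+k-2h+6\delta\le|B|-\delta.$$

If instead $A_L\subseteq B^-$, put $A'=A_R\cap(B^+\cup B)$ and follow the path from its end in $W$. The same calculation applies. □

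## 8 Proof of Theorem 2

Partition each maximal segment into as few cells as possible. By Lemma 4, the number of cells and marked nodes is at most $m_0=2w+2w(2k+1)g^d$. Replace each cell by its sweep. Make each marked node a run, with its whole bag special. The resulting partial tree satisfies conditions 1 and 2, with at most $2m_0$ runs and $2wm_0$ special vertices.

Let $C$ be an unsafe component. Then for some $t$ with $C\cap E_t\neq\emptyset$ we have $N(C\cap K_t)\not\subseteq S_t$. So $C$ has a neighbor $v\in E_{t'}$, where $t'$ is $t$ or a descendant of $t$. Since $C$ is connected and has vertices both in $\beta_t$ and in a bag at or below $t'$, it meets $\beta_{t'}$. By (∗), $v$ is special. At most $w$ components meet $\beta_{t'}$, so there are at most $2w^2m_0$ unsafe components.

We have built a plan of size $m=2w^2m_0$, and

$$\log m=O(qd\log w)=O\big((w/\delta)^2\log w\big).$$

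Lemma 2 gives $\delta^3=O(w^2\log w)$. Thus $w\le\frac32k+O(w^{2/3}\log^{1/3}w)$. This forces $w=O(k)$, and the theorem follows. □

## 9 Optimal Factor Trees

We prove Theorem 3(a) by adapting the splitting argument of [Kor21] and the tie-breaking rule of [FK22].

Regard $T$ as one more table, attached above the root. A factor tree is then an unrooted tree with internal degree three, and a bag consists of the variables occurring in at least two of its three branches. For a set $P$ of tables, let $\lambda(P)$ count the variables occurring both inside and outside $P$. This function is symmetric and submodular.

Root an optimal factor tree $\tau$ at a largest bag $W$, of size $w$, with branches $B_1,B_2,B_3$. Identify every other node with the set of tables below it. Put $(p,\gamma)=(3,1/2)$ if $b\ge3$, and $(p,\gamma)=(2,2/3)$ if $b=2$.

Some set of at most $k$ vertices leaves at most $w/2$ vertices of $W$ in each component when deleted from $G$ [RS86]. By repeatedly merging the two lightest, group these components into $p$ classes with at most $\gamma w$ vertices of $W$ each. Assign each table to the class that its domain meets, or to any class if it meets none.

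Intersecting classes with branches gives $3p$ *pieces*, possibly empty. Combine the three pieces of each class, and then the classes. This top tree has $3p-2$ internal nodes and width at most $k+\gamma w$. Among all redistributions of each $B_j$ over its $p$ pieces that preserve this width bound, choose one minimizing the sum of $\lambda$ over the pieces. Subject to that, minimize the number of *split* nodes of $\tau$, meaning nodes not contained in a piece.

We claim that $\lambda(P\cap C)<\lambda(P)$ whenever a split node $P\subseteq B_j$ meets a piece $C$. Otherwise submodularity gives $\lambda(P\cup C)\le\lambda(C)$. Choose $F$ minimizing $\lambda$ subject to $C\subseteq F\subseteq B_j$, taking $F=P\cup C$ if the minimum is $\lambda(C)$. Move all of $F$ into the piece $C$. For every $Q\supseteq C$,

$$\lambda(Q\cup F)\le\lambda(Q)+\lambda(F)-\lambda(Q\cap F)\le\lambda(Q).$$

Taking $Q$ to be the complement of another piece shows that $\lambda$ does not increase on that piece. Next let $Q$ be the branch containing $C$ at a node of the top tree. The bag has size $\lambda(Q)$ plus the number of variables absent from $Q$ and common to the other two branches, and neither term increases. So the move either lowers the sum, or preserves it and lowers the number of split nodes. This contradiction proves the claim.

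Restrict $\tau$ to each piece and hang the results on the top tree, suppressing empty branches. An unsplit internal node keeps its bag. A split node has at most $p\le b$ copies. Each copy has a smaller domain and sums out no more variables, so the copies together cost no more than the original. Optimality gives $b^w\le(3p-2)b^{k+\gamma w}$, which yields both bounds. □

## 10 From Junction Trees to Factor Trees

**Lemma 5 (Transfer)** *Given a factor tree $\tau$ of width $w_0$ and any junction tree $\mathcal J$, there is a factor tree no wider than $\mathcal J$ whose cost is $O(\mu(\tau)+w_0\,\mu(\mathcal J))$.*

The *top* of a variable is the highest node whose bag contains it. Order the variables by $\prec$ so that deeper tops in $\tau$ come first and $T$ comes last. Let $P(u)$ consist of the variables $z\succeq u$ in the top bag of $u$. Summing geometric series gives $\sum_u b^{|P(u)|}\le2\mu(\tau)$. If a connected set has last vertex $u$, then its neighbors later than $u$ lie in $P(u)$. Define $\prec^*$ and $P^*$ in the same way from $\mathcal J$, rooted at a bag containing $T$.

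We perform bucket elimination [Dec99] in the order $\prec^*$. For $v\notin T$, let $C_v$ be the component of $v$ among the vertices $u\preceq^*v$. Its *message* combines all tables meeting $C_v$. We take its domain to be $N(C_v)$, which can only overestimate costs. The inputs of bucket $v$ are the tables whose first variable is $v$ and the messages of the components of $C_v-v$. Their domains contain $v$ and lie in $P^*(v)$.

A final bucket, with $P^*=T$, receives what remains. Inputs with empty domain cost at most $n+b^{|T|}=O(\mu(\tau))$ in total, and we ignore them. Any order of combination inside the buckets respects the width of $\mathcal J$, so it remains to choose a cheap one.

Let group $(v,p)$ consist of the inputs of bucket $v$ whose $\prec$-first variable is $p$. Consider a message in this group, and let $u$ be the $\prec$-last vertex of its component $C$. Call the message *new* if $p\prec u$. In that case, on a path from $p$ to $u$ through $C$, the first vertex later than $p$ lies in $C\cap P(p)$. The components in one bucket are disjoint, so a group has at most $w_0$ new messages.

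All other inputs, including the original tables, are *old*. For an old message, $N(C)\subseteq P(u)$, and $C$ is the component of $u$ among the vertices $z\preceq u$. Thus $u$ determines the message. Place it at the top of $u$ in $\tau$, and leave each original table at its leaf.

Combine the old inputs of each group by following $\tau$ upwards. At a node $t$, first combine the messages placed there in decreasing order of $u$. Adding the message of $u$ costs at most $b^{|P(u)|}$, for an overall total of at most $2\mu(\tau)$. At most two more combinations join the result to the partial products from the children.

The process ends no later than the top of $p$. All variables involved are $\succeq p$, so none has its top strictly below that node. The bags formed at $t$ therefore lie in $\beta_t$. A subset of $\beta_t$ omitting $i$ variables has at most $i+1$ possible first elements in each of the two orders, and these elements determine its group. The further combinations at $t$, over all groups, thus cost at most

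$$2\sum_{i\ge0}(i+1)^2\,b^{|\beta_t|-i}=O(b^{|\beta_t|}).$$

So the old inputs cost $O(\mu(\tau))$ altogether.

Finally, add the new messages to each group, and combine the groups of each bucket in decreasing order of $p$. Group $(v,p)$ accounts for at most $w_0+1$ combinations, with bags inside $\{z\in P^*(v):z\succeq p\}$. Summing geometric series over $p$ and then over $v$ gives $O(w_0\,\mu(\mathcal J))$. □

For Theorem 3(b), take $\tau$ and $\mathcal J$ optimal. Then $\mu(\mathcal J)\le\mu(\tau)$, part (a) gives $w_0=O(k)$, and Theorem 2 bounds the width of $\mathcal J$. □

## 11 Conclusions

At every base, the width needed for a cheap computation is at most $(3/2+o(1))k$, and below $3k/2$ the extra cost can be exponential in the shortfall. For junction trees the upper bound holds at the exact optimum. For factor trees it holds within a factor $O(k)$ of the optimum. Three questions remain:

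1. Does an exactly optimal factor tree obey the same bound? We have only placed its worst-case ratio between $3/2$ and $2$, or between $3/2$ and $3$ when $b=2$.
2. Can the error term in Theorem 2 be reduced to a constant?
3. Do the results extend to variables with unequal numbers of states, with width measured by the logarithm of table size?
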